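\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Def}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VV}{\bm V}
\newcommand{\GG}{\mathsf G}
\newcommand{\CC}{\bm C}
\newcommand{\aL}{\mathsf a_{\mathsf L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Search}{\operatorname{Search}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

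\title{\bf Constant-Time Dynamic Time-to-Collision for Smooth,
Uniformly Observable Models:\\ Two-Sided Certificates and Nearly
Minimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At tolerance $\eps$, the dynamic time-to-collision (TTC) of a model
with $d$ states can be computed by $O(1/\eps)$ integration steps per
query or, away from grazing, read from an interpolant with
$O(\eps^{-d-1})$ nodes. We show that speed and small memory can be had
together if the model is measurable in time, smooth and Lipschitz in
the state, and in uniformly observable triangular form with the
collision margin as output. For every fixed $d$ and $\eta>0$, a table
built in time and space $O(\eps^{-1-\eta})$ returns lower and upper
bounds on the TTC in $O(1)$ word operations. The bounds hold at every
state of a given box, grazing states included, and are exact up to a
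shift of the collision surface by $2\eps$. Revising the forecast on one
time step costs $O(\eps^{-\eta})$. The class contains the optimal
velocity model, for which $\Omega(1/\eps)$ bits are necessary. For
analytic models in the class, memory $1/\eps$ is attained up to
logarithmic factors, with polylogarithmic query time. Under the
Orthogonal Vectors Hypothesis, observability cannot be dropped: for any
polynomial preprocessing budget there is a bilinear model whose queries
cost essentially as much as integration. The results concern
exponents, and their constants are large.
\end{abstract}

\section{Introduction}

A controller that uses dynamic time-to-collision (TTC) must solve a
first-contact problem at every control step. Forward integration is
expensive, so several recent works replace it by a precomputed
surrogate \cite{matin,myd,sorensen}. A useful surrogate should be
small, fast, reliable at every state, and easy to revise when the
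forecast changes.

Nick Zinat Matin \cite{matin} characterizes the TTC of a Lipschitz
model with measurable forcing by a stopped-step Bellman equation, and
approximates it within $\eps$ by an explicit ReLU network of size
$O(\eps^{-d-1}\log(1/\eps))$. That paper records three limitations.
The exponent grows with the state dimension $d$. The guarantee holds
only on compact sets separated from grazing, where the TTC may jump.
Finally, the network is tied to one forecast. Integration has none of
these defects, but it takes $O(1/\eps)$ steps per query.

We ask whether this trade-off is necessary, and find that the answer
depends on observability. Call a function an \emph{$\eps$-TTC} if it
lies between the first times at which the predicted margin reaches the
levels $\eps$ and $-\eps$. This notion remains meaningful at grazing.
In fixed dimension and on a bounded box of states, we prove the
following.
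\begin{itemize}[leftmargin=*,nosep]
\item For smooth, globally Lipschitz models in uniformly observable
form, an $\eps$-TTC and a two-sided certificate can be evaluated in
constant worst-case time from $O(\eps^{-1-\eta})$ words, for any
$\eta>0$. Construction takes $O(\eps^{-1-\eta})$ time, and forecast
updates are local (Theorem~\ref{thm:main}). This covers the optimal
velocity model (OVM) and its platoons.
\item If the model is also analytic in the state, memory
$\eps^{-1}\log^{O(1)}(1/\eps)$ suffices for polylogarithmic query time
(Theorem~\ref{thm:analytic}).
\item For the OVM the exponent $1$ is optimal, both for bits of memory
and for the size of ReLU networks of logarithmic depth
(Propositions~\ref{prop:relu} and~\ref{prop:lower}). The bound of
\cite{matin} has exponent $4$ for this model.
\item Under the Orthogonal Vectors Hypothesis, for all $\Gamma\ge1$
and $\gamma\in(0,1)$ there is a bilinear model, not uniformly
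observable, for which preprocessing time $O(\eps^{-\Gamma})$ cannot
give query time $O(\eps^{-1+\gamma})$ (Theorem~\ref{thm:hard}).
\end{itemize}

The main difficulty is that a trajectory may nearly touch the obstacle
very many times, and any of these approaches may be its first contact.
Observability makes such trajectories rigid: a bounded number of
separated near-contacts determines the state
(Proposition~\ref{prop:rigid}). At each scale the ambiguous states
therefore occupy few cells, and these cells can all be refined in
advance.

Several ingredients are known. The triangular form comes from observer
theory \cite{gb,gk}, as does the scaling we apply to it \cite{gho}.
Lemma~\ref{lem:chain} is a version of P\'olya's factorization and
mean-value theorem \cite{polya}. Flow maps are tabulated by
composition and interpolation in \cite{yc}, and smooth characteristics
are used for ReLU approximation in \cite{lp}. For straight
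trajectories, first contact is a planar ray-shooting problem with
logarithmic query time \cite{cg}. Sharir and Shaul \cite{ss} obtain
linear storage and query time $O(n^\eta)$ for several curved emptiness
queries among $n$ fixed planar points. In a forced nonlinear model,
however, the effect of the forcing depends on the query state.
Refining a cell until few constraints remain is the method of Arya, da
Fonseca and Mount for approximate polytope membership \cite{afm1}.
Their optimal structure for that problem has logarithmic query time
and storage $O(\eps^{-(d-1)/2})$ \cite{afm2}. Our hardness proof uses
the dimension reduction of Saha, Xu and Ye \cite{sxy}, which builds on
\cite{williams,chen}. The new step is to turn observability into a
bound on the number of ambiguous cells, which removes $d$ from the
exponent.

\section{Prediction Dynamics and TTC with Tolerance}

\subsection{Prediction dynamics}

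Rescale time so that the horizon is $[0,1]$. Write $\abs{\cdot}$ for
the maximum norm and its induced matrix norm, and let
$\CC_r\Def[-r,r]^d$. The prediction model and its collision margin are
\[
\dot y=\GG(t,y),\qquad y\in\RR^d,\qquad g(y)\Def y_1 .
\]
We call the time dependence of $\GG$ the \emph{forecast}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*,nosep]
\item\label{A1} $\GG$ is measurable in $t$ and $C^\infty$ in $y$, with
$\abs{\GG(t,0)}\le M$ and $\abs{D_y\GG}\le M$. Each higher
$y$-derivative is bounded on $[0,1]\times\CC_r$ for every $r$.
\item\label{A2} For $i<d$, the component $\GG_i$ depends only on
$(t,y_1,\dots,y_{i+1})$, and $\partial\GG_i/\partial y_{i+1}$ has a
positive lower bound on $[0,1]\times\CC_r$ for every $r$.
\end{enumerate}
\end{assumption}

Condition \ref{A2} is the standard triangular form for observability
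under every input \cite{gb,gk}. Let $\phi_{t,s}(y)$ be the state at
time $t$ of the solution through $(s,y)$. By \ref{A1} it exists for
all $s,t\in[0,1]$, also after contact, and is $K$-Lipschitz in $y$
with $K\Def\ceil{e^M}$. By the variational equations, its
$y$-derivatives of each order are bounded on bounded sets, uniformly
in $s$ and $t$.

Every matrix $X$ near the identity factors as $X=LU$, with $L$ lower
triangular and $U$ unit upper triangular, and the factors are smooth
functions of $X$. Fix an integer $H=H(d,M)$ such that $e^{M/H}\le3/2$
and such that $\abs{X-\Id}\le e^{M/H}-1$ guarantees this factorization
with $\abs{L-\Id}\le1/2$.

\textbf{The OVM instance.} Let $\mathcal V(r)=\tanh(r-2)+\tanh2$ and
$\alpha>0$, and let the leader acceleration $\aL$ be bounded and
measurable. In the variables gap, relative velocity and leader speed,
the prediction model of \cite{matin} is
\begin{equation}\label{eq:ovm}
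\dot\Xi=\Lambda,\qquad
\dot\Lambda=\aL(t)-\alpha\{\mathcal V(\Xi)-\zeta_{\mathsf L}+\Lambda\},
\qquad\dot\zeta_{\mathsf L}=\aL(t).
\end{equation}
Assumption~\ref{ass} holds, and the derivatives in \ref{A2} are $1$
and $\alpha$. In a platoon, each further follower $k\ge2$ obeys
$\dot\Xi_k=\Lambda_k$ and
$\dot\Lambda_k=\alpha\{\mathcal V(\Xi_{k-1})-\mathcal V(\Xi_k)-\Lambda_k\}$.
Since $\mathcal V'>0$, the assumption holds for the margin $\Xi_k$
with state $(\Xi_k,\Lambda_k,\dots,\Xi_1,\Lambda_1,\zeta_{\mathsf L})$.
The TTC of the platoon is the minimum of the resulting values over $k$.

\subsection{TTC with tolerance}

For a level $c\in\RR$ define
\[
\VV^c(s,y)\Def\min\bigl\{1-s,\
\inf\{\kappa\in[0,1-s]:g(\phi_{s+\kappa,s}(y))\le c\}\bigr\},
\qquad\inf\varnothing=\infty .
\]
The capped TTC of \cite{matin} is $\VV\Def\VV^0$. Fix $R\ge1$. For
$\eps\in(0,1/2]$, a function $W$ is an \emph{$\eps$-TTC} if
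\[
\VV^{\eps}\le W\le\VV^{-\eps}\qquad\text{on }[0,1]\times\CC_R .
\]
Unless stated otherwise, implied constants may depend on $d$, $R$,
$\eta$ and the assumed bounds on $\GG$. They do not depend on $\eps$
or on the particular forecast.

For an interval $I=[a,b]$, set
$m_I(x)\Def\min_{t\in I}g(\phi_{t,a}(x))$. If $b-a\le1/H$, then
$\abs{D\phi_{t,a}-\Id}\le1/2$ for $t\in I$. With $\bm e_1$ the first
unit vector, this gives
\begin{equation}\label{eq:mono}
\lambda/2\le m_I(x+\lambda\bm e_1)-m_I(x)\le2\lambda,
\qquad\lambda\ge0 .
\end{equation}
The next statement shows that an $\eps$-TTC is also accurate in the
usual senses. When $\GG_1$ is continuous, let $\mathbb D$ be the
transversal collision domain: the points with $y_1>0$ and $\VV<1-s$
for which $\GG_1<0$ at first contact.

\begin{proposition}[Width of the tolerance band]\label{prop:width}
Assume \ref{A1}. For every $s$,
\[
\int_{\CC_R}(\VV^{-\eps}-\VV^{\eps})(s,y)\,dy=O(\eps).
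\]
If $\GG_1$ is continuous and $\bm D\subset\mathbb D$ is compact, then
$\VV^{-\eps}-\VV^\eps\le C\eps$ on $\bm D$, with $C=C(\GG,\bm D)$.
\end{proposition}

\begin{proof}
Fix $t>s$ and cut $[s,t]$ into $H$ equal intervals. If
$\VV^\eps<t-s<\VV^{-\eps}$ at $(s,y)$, the least margin on $[s,t]$ has
modulus at most $\eps$. Hence $\abs{m_I(\phi_{a,s}(y))}\le\eps$ for
one of the intervals $I=[a,b]$. By \eqref{eq:mono}, each line parallel
to $\bm e_1$ meets $\{\abs{m_I}\le\eps\}$ in length at most $4\eps$.
Since $\phi_{a,s}(\CC_R)$ is bounded and $\phi_{s,a}$ is
$K$-Lipschitz, these $y$ form a set of measure $O(\eps)$. Integration
in $t$ proves the first claim.

Let $z_0\in\mathbb D$ and $\nu\Def\VV(z_0)$. By continuity there are
$\theta,c>0$ with the following property for all data near $z_0$. The
margin is at least $c$ up to elapsed time $\nu-\theta$, is at most
$-c$ at elapsed time $\nu+\theta$, and has derivative at most $-c$ in
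between. Thus $\VV^{-\eps}-\VV^\eps\le2\eps/c$ near $z_0$ for
$\eps<c$. For $\eps\ge c$ this inequality is trivial. Finitely many
such neighborhoods cover $\bm D$.
\end{proof}

\subsection{Cost model}

We use a random-access machine with words of $O(\log(1/\eps))$ bits.
Arithmetic, shifts, comparisons and memory accesses have unit cost. A
query reads $(s,y)$ to word precision and reports the instant $s+W$.
While a table is built or updated, the integrals
$\int_t^{t'}\GG(r,y)\,dr$ are available to word precision at unit
cost. For the OVM, such an integral needs two samples of the forecast
speed and one value of $\mathcal V$. Euler's method with these
integrals gives an $\eps$-TTC in $O(1/\eps)$ steps. Our queries use
only the table.

\section{Rigidity of Repeated Grazing}

Assumption~\ref{ass} holds throughout this section. For
$\delta\in(0,1]$ let
\[
\norm{x}_\delta\Def\max_i\delta^{i-1}\abs{x_i}\le\abs{x}.
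\]
Given a time $a$ and states $x,x'$, put
$e(t)\Def\phi_{t,a}(x)-\phi_{t,a}(x')$ and
$u_i(\tau)\Def\delta^{i-1}e_i(a+\delta\tau)$. Then $\dot u=A(\tau)u$,
where $A_{ij}$ is $\delta^{i+1-j}$ times the average of
$\partial_j\GG_i$ over the segment between the two solutions.
Therefore
\begin{equation}\label{eq:A}
A_{ij}=0\ \ (j>i+1),\qquad\abs{A}\le M,\qquad A_{i,i+1}\ge\mu,
\end{equation}
where $\mu>0$ is uniform for $x,x'$ in a bounded set. Gronwall's
inequality gives, for all $x,x'\in\RR^d$,
\begin{equation}\label{eq:lip}
\abs{e_1(t)}\le K\norm{x-x'}_\delta,\qquad a\le t\le a+\delta .
\end{equation}

\begin{lemma}[Chain form]\label{lem:chain}
Fix $\tau_0$ in the domain of $u$. On the part of that domain where
$\abs{\tau-\tau_0}\le1/H$, there is an absolutely continuous $v$ with
$v(\tau_0)=u(\tau_0)$, $\abs{v_1}\le2\abs{u_1}$, and
\begin{equation}\label{eq:chain}
\dot v_i=b_iv_{i+1}\ \ (i<d),\qquad\dot v_d=0,\qquad
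\mu/3\le b_i(\tau)\le3M .
\end{equation}
If $i<d$ and $\abs{v_i}\le\theta$ at two points at least $\gamma$
apart, then $\abs{v_{i+1}}\le6\theta/(\mu\gamma)$ at some point
between them.
\end{lemma}

\begin{proof}
Let $\dot X=AX$ with $X(\tau_0)=\Id$. By the choice of $H$, we have
$X=LU$ with absolutely continuous factors and $L_{ii}\in[1/2,3/2]$.
Differentiation gives
\[
L^{-1}AL=L^{-1}\dot L+\dot UU^{-1}\qquad\text{a.e.}
\]
The first term on the right is lower triangular, and the second is
strictly upper triangular. By \eqref{eq:A}, the left side vanishes
above the first superdiagonal, and its $(i,i+1)$ entry is
$b_i\Def A_{i,i+1}L_{i+1,i+1}/L_{ii}$. These are therefore the only
nonzero entries of $\dot UU^{-1}$. The function
$v\Def L^{-1}u=Uu(\tau_0)$ satisfies \eqref{eq:chain} and
$v_1=u_1/L_{11}$. For the last claim,
$\abs{\int b_iv_{i+1}}\le2\theta$ between the two points, and the
mean-value theorem for integrals applies with the positive weight
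$b_i$.
\end{proof}

\begin{proposition}[Minimal margins determine the state]
\label{prop:rigid}
Let $q\Def2^dH$. Cut $[a,a+\delta]\subset[0,1]$ into $B$ equal closed
intervals $I_j$, and let $m_j(x)\Def\min_{t\in I_j}g(\phi_{t,a}(x))$.
For every set $S$ of $q$ indices and all $x,x'\in\CC_r$,
\[
\norm{x-x'}_\delta\le C\,B^{d-1}\max_{j\in S}\abs{m_j(x)-m_j(x')} .
\]
The constant $C$ depends only on $d$, $r$ and the bounds in
Assumption~\ref{ass}.
\end{proposition}

\begin{proof}
Call the maximum $\lambda$. Where the margin of $x$ is least on $I_j$,
we have $e_1\le m_j(x)-m_j(x')$. Where the margin of $x'$ is least,
the reverse inequality holds. By continuity, $\abs{e_1}\le\lambda$ at
some point of each $I_j$ with $j\in S$.

Keep every second one of these points. In the variable $\tau$ this
leaves $2^{d-1}H$ points of $[0,1]$ that are at least $1/B$ apart.
Some interval $E\subset[0,1]$ of length $1/H$ contains $2^{d-1}$ of
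them. Apply Lemma~\ref{lem:chain} with $\tau_0=\min E$, so that
$\abs{v_1}\le2\lambda$ at those points.

Suppose that $\abs{v_i}\le\theta$ at $2^{d-i}$ points of $E$ that are
at least $1/B$ apart. Group them into consecutive disjoint pairs. The
lemma gives one point per pair where $\abs{v_{i+1}}\le6B\theta/\mu$,
and the new points are again at least $1/B$ apart. By induction, each
$v_i$ is $O(B^{i-1}\lambda)$ somewhere in $E$. Since $v_d$ is
constant, integrating \eqref{eq:chain} for $i=d-1,\dots,1$ gives
$\abs{v}=O(B^{d-1}\lambda)$ on $E$. Finally,
$\norm{x-x'}_\delta=\abs{u(0)}\le K\abs{u(\tau_0)}=K\abs{v(\tau_0)}$.
\end{proof}

The proposition requires no nondegeneracy of the minima and no time
regularity of the forecast.

\section{Constant-Time Evaluation}

\begin{theorem}[Constant-time two-sided certificate]\label{thm:main}
Let Assumption~\ref{ass} hold and fix $\eta>0$. For every
$\eps\in(0,1/2]$, a deterministic algorithm builds in time
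$O(\eps^{-1-\eta})$ a table of $O(\eps^{-1-\eta})$ words with the
following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,nosep]
\item At every point of $[0,1]\times\CC_R$, $O(1)$ operations evaluate
an $\eps$-TTC $W$ and bounds $W_\pm$ with
\[
\VV^{2\eps}\le W_-\le\VV\le W_+\le\VV^{-2\eps}.
\]
\item If $\GG$ is changed on a time interval of length $\Delta$, and
still satisfies Assumption~\ref{ass} with the same bounds, the table
can be updated in time $O((1+\Delta/\eps)\eps^{-\eta})$.
\item If $\GG$ is piecewise constant in $t$ with $P$ pieces, then
$O(P\eps^{-\eta})$ words suffice for \textup{(i)}.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\eps$ is a power of two. It suffices to construct
$W$. Indeed, translating $y_1$ preserves Assumption~\ref{ass}, and
$\eps$-TTCs for the margins $y_1-\eps$ and $y_1+\eps$ serve as $W_-$
and $W_+$.

\emph{Step 0: parameters.} Set $p\Def q+d^2+1$ and
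$J\Def\ceil{p/\eta}$. Note that $p$ depends only on $(d,M)$. Let
$B\ge H$ be a large power of two, to be fixed in Step~6, and let
$n\Def B^J$. No implied constant below depends on $B$.

\emph{Grid times} are the multiples of $1/n$. The interval $[0,1]$ is
the \emph{block} of level $0$. A block $I=[a,b]$ of level $\ell<J$ is
cut into $B$ equal children $I_j=[a_j,a_{j+1}]$, $0\le j<B$, of level
$\ell+1$. Choose an integer $r_0$ such that all solutions through
$[0,1]\times\CC_{R+1}$ stay in $\CC_{r_0-1}$. Then choose integers
$r_{\ell+1}$ such that all solutions through
$[0,1]\times\CC_{r_\ell}$ stay in $\CC_{r_{\ell+1}-2K-9}$.

\emph{Step 1: flow tables.} We equip each block of level $\ell<J$ with
tables for $\phi_{a_j,a}$ and $\phi_{a,a_j}$, $0\le j\le B$. They
evaluate these maps on $\CC_{r_\ell}$ in $O(1)$ operations, with error
$O(B^{-\ell}/n)$.

The construction proceeds upward from level $J$. There,
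$x\pm\int_I\GG(t,x)\,dt$ approximates the forward and backward flow
across $I$ within $O(n^{-2})$. At level $\ell$, a value of a required
map is found by composing at most $B$ maps of the children. The exact
flow carries each local error to the final time, so the total error is
at most $KB\cdot O(B^{-\ell-1}/n)$. In particular, for large $B$ the
intermediate states remain in $\CC_{r_{\ell+1}}$.

Cut $\CC_{r_\ell}$ into cubes of side $1/B$. On each cube, interpolate
these values at equispaced nodes by a tensor polynomial of degree
$2J$. The interpolation error is $O(B^{-2J})=O(n^{-2})$. Errors in the
data are multiplied by a Lebesgue constant depending only on $(d,J)$.
Fixed-point arithmetic in the rescaled coordinates of the cube adds
$O(n^{-2})$. As there are only $J$ levels, the error bound follows.
The cost per block is $O(B^{d+2})$, and $d+2\le p$.

\emph{Step 2: specification of the search.} Let $\sigma_J=O(1/n)$ be a
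multiple of $1/n$ that exceeds two quantities: $K$ times every
flow-table error, and the change of margin within time $1/n$ from any
state of $\CC_{r_J}$. Define $\sigma_\ell\Def6K/n+24\sigma_{\ell+1}$
for $\ell<J$. All these numbers are $O(1/n)$, and we take $B$ so large
that $\sigma_0\le1$.

Consider a block $I=[a,b]$ of level $\ell$, a grid time $\bar s<b$,
and $x\in\CC_{r_\ell}$. We construct a procedure $\Search(I,\bar s,x)$
that uses $O(1)$ operations. It returns either $t^*=\infty$ or a grid
time $t^*\in[\max\{a,\bar s\},b)$, such that
\begin{equation}\label{eq:spec}
\begin{aligned}
g(\phi_{t,a}(x))&>-\sigma_\ell
&&\text{for all }t\in I\text{ with }\bar s\le t<t^*,\\
g(\phi_{t^*,a}(x))&\le\sigma_\ell&&\text{if }t^*<\infty .
\end{aligned}
\end{equation}
At level $J$, return $a$ if $x_1\le0$ and $\infty$ otherwise.

Now let $\ell<J$, and suppose that the children of $I$ have such
procedures. Write $\delta\Def B^{-\ell}$ and
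$\sigma\Def\sigma_{\ell+1}$, and let $\tilde x_j$ be the tabulated
value of $\phi_{a_j,a}(x)$. By the choice of $\sigma_J$,
\begin{equation}\label{eq:handoff}
\abs{\phi_{t,a}(x)-\phi_{t,a_j}(\tilde x_j)}\le\sigma,
\qquad t\in I_j .
\end{equation}

\emph{Step 3: labels.} Define the anisotropic grid
\[
\mathcal G(\delta,\rho)\Def\prod_{i=1}^d\rho\,\delta^{1-i}\ZZ .
\]
For $0\le k\le J$, let $\rho_k\Def B^{-k}$ and
$\mathcal G_k\Def\mathcal G(\delta,\rho_k)\cap\CC_{r_\ell}$. Let
$\pi_k:\CC_{r_\ell}\to\mathcal G_k$ round each coordinate toward zero.
Then $\norm{x-\pi_kx}_\delta\le\rho_k$ and $\pi_k\pi_{k+1}=\pi_k$.
Each point of $\mathcal G_k$ has at most $(2B)^d$ preimages in
$\mathcal G_{k+1}$, and $\mathcal G_0$ has $O(1)$ points. Set
$\lambda_k\Def2K\rho_k+8\sigma$. Since $\rho_k\ge1/n$, we have
$\lambda_k=O(\rho_k)$.

For $w\in\mathcal G_k$ and each child $I_j$, run
$\Search(I_j,a_j,\tilde w_j\pm\lambda_k\bm e_1)$. Both states lie in
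$\CC_{r_{\ell+1}}$ by Step~0. Label the child \emph{clear} if the call
with the minus sign returns $\infty$. Otherwise, label it
\emph{blocked} if the call with the plus sign returns a finite time,
and \emph{undecided} if it does not.

Let $\pi_kx=w$, and let $m_j$ be as in Proposition~\ref{prop:rigid}.
By \eqref{eq:lip} and \eqref{eq:handoff},
$\abs{m_j(x)-m_{I_j}(\tilde w_j)}\le K\rho_k+\sigma$. Applying
\eqref{eq:spec} and \eqref{eq:mono} to the child, we obtain
\begin{equation}\label{eq:labels}
\begin{aligned}
&\text{clear:}&m_{I_j}(\tilde w_j)&>\lambda_k/2-\sigma,
&\text{hence }\ m_j(x)&>2\sigma;\\
&\text{blocked:}&m_{I_j}(\tilde w_j)&\le\sigma-\lambda_k/2,
&\text{hence }\ m_j(x)&\le-2\sigma;\\
&\text{undecided:}&\abs{m_{I_j}(\tilde w_j)}&\le2\lambda_k+\sigma,
&\text{hence }\ \abs{m_j(x)}&<3\lambda_k .
\end{aligned}
\end{equation}

\emph{Step 4: few cells need refinement.} Call $w\in\mathcal G_k$
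\emph{crowded} if it has at least $q$ undecided children. Store all
points of $\mathcal G_0$ with their labels. Whenever a stored point of
$\mathcal G_k$ with $k<J$ is crowded, attach to it an array that
stores its preimages in $\mathcal G_{k+1}$ with their labels.

Suppose that $w,w'\in\mathcal G_k$ have $q$ undecided children in
common. By \eqref{eq:labels} and Proposition~\ref{prop:rigid},
$\norm{w-w'}_\delta=O(B^{d-1}\rho_k)$. Each set of $q$ children
therefore accounts for $O(B^{d(d-1)})$ crowded points, and there are
at most $B^q$ such sets. Hence $O(B^{q+d^2})$ points are stored in
all.

A stored point that is not refined is \emph{terminal}. At a terminal
point, mark the clear children as \emph{skipped}. If $k=J$, mark the
undecided children as skipped too. For each $j$, record the next child
after $I_j$ that is not skipped. Labels and pointers cost $O(B)$ per
stored point, so the block costs $O(B^p)$ time and words.

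\emph{Step 5: the search.} Given $x$, follow $\pi_0x,\pi_1x,\dots$ to
a terminal point. Let $j_0$ satisfy
$\max\{a,\bar s\}\in[a_{j_0},a_{j_0+1})$. Call
$\Search(I_j,\bar s,\tilde x_j)$ first for $j=j_0$, and then for the
later children that are not skipped, in time order. Return the first
finite answer, or $\infty$ if there is none.

On a skipped child, \eqref{eq:labels} gives
$m_j(x)>-3\lambda_J=-\sigma_\ell$. On a searched child, its own
specification and \eqref{eq:handoff} give \eqref{eq:spec} with
tolerance $2\sigma\le\sigma_\ell$. This proves \eqref{eq:spec} for
$I$.

A blocked child with $j>j_0$ is searched from its left endpoint and
satisfies $m_{I_j}(\tilde x_j)\le-\sigma$. Its call therefore cannot
return $\infty$, and the search ends there. Fewer than $q$ undecided
children are left unskipped. Thus there are at most $q+1$ recursive
calls. The recursion has depth at most $J$, so the cost is $O(1)$.

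\emph{Step 6: queries and total cost.} Given $(s,y)$, let
$\bar s\Def\ceil{ns}/n$. If $y_1\le0$, set $W\Def0$. Otherwise, if
$\bar s=1$, set $W\Def1-s$. In the remaining case, compose $J$
backward flow tables to compute $x=\phi_{0,\bar s}(y)+O(1/n)$, and set
\[
W\Def\min\{\Search([0,1],\bar s,x),1\}-s .
\]
The solutions through $(0,x)$ and $(s,y)$ differ by $O(1/n)$, and the
margin changes by $O(1/n)$ on $[s,\bar s]$. Hence there is a constant
$C_1$ such that, in all cases, the true margin exceeds $-C_1/n$ on
$[s,s+W)$. Moreover, it is at most $C_1/n$ at time $s+W$ unless
$W=1-s$. Take the least admissible $B$ with $C_1/n\le\eps$. Then $W$
is an $\eps$-TTC, $n=O(1/\eps)$, and $B^p=n^{p/J}=O(\eps^{-\eta})$.
There are $O(n)$ blocks, which gives the size and construction bounds
and (i).

The data of a block depend only on $\GG$ restricted to that block. An
interval of length $\Delta$ meets $O(1+n\Delta)$ blocks, and
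rebuilding them from the bottom up gives (ii). For (iii), blocks of
one level that lie in the same piece are time translates of each
other, so they can share their data. At most $2P$ distinct blocks
remain on each level.
\end{proof}

For analytic models, the factor $\eps^{-\eta}$ can be replaced by
logarithms. The proof uses near-contacts at geometrically increasing
distances and is given in Appendix~A.

\begin{theorem}[Logarithmic overhead]\label{thm:analytic}
Let Assumption~\ref{ass} hold. Suppose that, for every $r$, the maps
$\GG(t,\cdot)$ extend to uniformly bounded holomorphic maps on a
common complex neighborhood of $\CC_r$. Then there is a constant $C$
such that, for every $\eps\in(0,1/2]$, an $\eps$-TTC can be evaluated
in $O(\log^C(1/\eps))$ operations from a table of
$O(\eps^{-1}\log^C(1/\eps))$ words.
\end{theorem}

\begin{remark}[Scope of Theorems~\ref{thm:main}
and~\ref{thm:analytic}]
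Both theorems apply to the OVM and its platoons, and both account for
integration, event and rounding errors. Their hypotheses are stronger
than those of \cite{matin}, which allows Lipschitz models defined only
up to contact. The constants grow quickly with $d$, $M$ and $1/\eta$:
our bound on the number of recursive calls is of order $(q+1)^J$. We
report no implementation and claim no speedup at practical tolerances.
Theorem~\ref{thm:analytic} makes no claim about construction or update
time.
\end{remark}

\section{ReLU Realization and Optimality of the Exponent}

A feedforward network can match the memory exponent of
Theorem~\ref{thm:main}. As in \cite{matin}, we allow skip connections,
and size counts weights and units.

\begin{proposition}[ReLU realization through grazing]\label{prop:relu}
Under \ref{A1}, for every $\eta>0$ some ReLU network of depth
$O(\log(1/\eps))$ and size $O(\eps^{-1-\eta})$ is an $\eps$-TTC.
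\end{proposition}

\begin{proof}
By \cite[Thm.~1]{yarotsky}, a function of $D$ variables with bounded
derivatives up to order $k$ on a box is approximated uniformly within
$\theta$ by a network of depth $O(\log(1/\theta))$ and size
$O(\theta^{-D/k}\log(1/\theta))$. Taking $k$ large, we can thus
approximate each smooth map below within $n^{-2}$ at size $O(n^\eta)$.

Let $t_j\Def j/n$, and let $h_j$ be the hat functions of this grid.
Approximate each map $(h,y)\mapsto h\,\phi_{0,t_j}(y)$, substitute
$h=h_j(s)$, and sum over $j$. The result is $\phi_{0,s}(y)+O(1/n)$.
Feeding it to networks for $g\circ\phi_{t_j,0}$ gives
$\hat g_j=g(\phi_{t_j,s}(y))+O(1/n)$. Set
\[
W\Def\min\Bigl\{1-s,\ n(y_1)_+,\
\min_j\bigl[(t_j-s)_++n(s-t_j)_++n(\hat g_j)_+\bigr]\Bigr\}.
\]
The minimum costs size $O(n)$ and depth $O(\log n)$. Take
$n=\ceil{C/\eps}$ with $C$ large.

If the term with index $j$ attains $W\le1$, then $s-t_j\le1/n$ and
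$\hat g_j\le1/n$. The margin at time $\max\{s,t_j\}$ is then at most
$\eps$, so $\VV^\eps\le W$. This inequality is immediate if one of the
first two terms attains $W$. Conversely, suppose that the margin is at
most $-\eps$ at a time $t\ge s$, and let $t_j$ be the last grid time
not after $t$. If $t_j\ge s$, then $\hat g_j\le0$ and $W\le t-s$.
Otherwise $y_1\le0$ and $W=0$. Hence $W\le\VV^{-\eps}$.
\end{proof}

\begin{proposition}[Lower bounds for the OVM]\label{prop:lower}
Consider \eqref{eq:ovm} on $[0,1]$ with forecasts $\abs{\aL}\le1$.
There is $c=c(\alpha)>0$ such that the following hold for small
$\eps$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,nosep]
\item Any encoding of forecasts from which an $\eps$-TTC can be
recovered uses at least $c/\eps$ bits for some forecast.
\item For some forecast, every ReLU network of size $S$ and depth $D$
that is an $\eps$-TTC satisfies $SD\ge c\,\eps^{-1}/\log^2(1/\eps)$.
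\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a sensitive state.} Let $y_*\Def(\xi,-\frac12,\frac12)$
and $\psi(t)\Def\int_0^t\aL$. In terms of the follower speed
$v_{\mathsf F}$, the prediction from $(s,y_*)$ solves
\[
\dot\Xi=\tfrac12+\psi(t)-\psi(s)-v_{\mathsf F},\qquad
\dot v_{\mathsf F}=\alpha\{\mathcal V(\Xi)-v_{\mathsf F}\},\qquad
(\Xi,v_{\mathsf F})(s)=(\xi,1).
\]
Let $F(\kappa,\theta)$ be the gap after time $\kappa$ when
$\psi(t)-\psi(s)$ is replaced by a constant $\theta\in[-1,1]$. The
variational equation gives $\partial_\theta F=\kappa+O(\kappa^2)$.
Choose $\kappa_0\le1/2$, uniformly in $\xi\in[0,1]$, so that up to
elapsed time $\kappa_0$ we have $\partial_\theta F\ge\kappa/2$, and
$\Lambda\le-1/4$ for every forecast. Take $\xi\Def\kappa_0/8$. Then
$F(\tau_*,0)=0$ for some $\tau_*\in(0,\kappa_0/2]$.

\emph{Step 2: independent bits.} Fix a $1$-Lipschitz function $\chi$
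supported in $[-1,1]$, with integral zero and $\chi(0)=-c_0<0$. Let
$w\Def5\eps/(c_0\tau_*)$, $k\Def\lfloor1/(4w)\rfloor$ and
$s_i\Def2iw$. For $\omega\in\{\pm1\}^k$, take
\[
\psi(t)\Def w\sum_{i=1}^k\omega_i\,\chi\bigl((t-s_i)/w\bigr).
\]
Then $\abs{\aL}\le1$ and $\int_{s_i}^t\psi=O(w^2)$ for all $t$. For
the prediction from $(s_i,y_*)$, the pair
$(\Xi-\int_{s_i}^t\psi,\,v_{\mathsf F})$ solves the problem with
constant $\theta=c_0\omega_iw$, up to an error $O(w^2)$ in the second
equation. Therefore
\[
\omega_i\,\Xi(s_i+\tau_*)\ge c_0\tau_*w/2-O(w^2)>\eps .
\]
The gap decreases up to that time. Hence every $\eps$-TTC satisfies
$\omega_i(W(s_i,y_*)-\tau_*)>0$. It thus determines $\omega$, which
proves (i).

\emph{Step 3: networks.} A ReLU architecture of size $S$ and depth $D$
has VC dimension $O(SD\log S)$ \cite{bhlm}. There are $S^{O(S)}$
architectures of size at most $S$. By Sauer's lemma, the networks with
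$SD\le T\le k$ realize at most $2^{O(T\log^2k)}$ sign patterns on the
$k$ points $(s_i,y_*)$. All $2^k$ patterns are needed, which proves
(ii).
\end{proof}

Thus the size exponent of OVM networks of logarithmic depth is exactly
$1$. For some forecasts, evaluating every gate of such a network costs
as much as Euler integration, up to logarithms. The speed in
Theorem~\ref{thm:main} comes from reading only a few entries of the
table.

\section{Hardness Without Observability}

Consider the bilinear model
\begin{equation}\label{eq:bilinear}
\dot y_1=\mathsf a(t)\cdot y',\qquad\dot y'=0,\qquad
y'\in\RR^{d-1},\quad\abs{\mathsf a(t)}\le1 .
\end{equation}
It satisfies \ref{A1} but not \ref{A2}. Its flow is explicit, so the
only difficulty is to locate the first contact.

The \emph{Orthogonal Vectors Hypothesis} (OVH) asserts that for every
$\beta>0$ there is $c$ for which no algorithm solves the following
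problem in time $O(N^{2-\beta})$. Given two sets of $N$ vectors in
$\{0,1\}^{\ceil{c\log_2N}}$, decide whether some $u$ in the first set
is orthogonal to some $v$ in the second \cite{chen,sxy}. We use the
next lemma, an effective form of the reduction in \cite{sxy}.
Appendix~B derives it from their existence statement.

\begin{lemma}[Dimension reduction]\label{lem:reduce}
For all $c>0$ and $\theta\in(0,1/4)$ there is an integer $D$ with the
following property. For large $N$, in time $N^{1+o(1)}$ one can map
the vectors $u,v$ of such an instance to
$\hat u,\hat v\in\ZZ^D\cap[0,N^\theta]^D$ and compute a set
$Z\subset\ZZ\cap[0,DN^{2\theta}]$ such that $u\cdot v=0$ if and only
if $\hat u\cdot\hat v\in Z$.
\end{lemma}

\begin{theorem}[Observability cannot be dropped]\label{thm:hard}
Assume OVH. For all $\Gamma\ge1$ and $\gamma\in(0,1)$ there is a
dimension $d$ for which no deterministic algorithm preprocesses every
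forecast of \eqref{eq:bilinear} in time $O(\eps^{-\Gamma})$ and then
evaluates an $\eps$-TTC on $[0,1]\times\CC_1$ in time
$O(\eps^{-1+\gamma})$ per query.
\end{theorem}

\begin{proof}
Suppose that such algorithms exist in every dimension. Fix any $c$,
and apply Lemma~\ref{lem:reduce} with $\theta\Def\gamma/(48\Gamma)$.
Following \cite{williams}, for $z\in Z$ form the tensor squares
$P\Def(\hat u,-1)^{\otimes2}$ and $Q\Def(\hat v,z)^{\otimes2}$. Then
$P\cdot Q=(\hat u\cdot\hat v-z)^2$ is a nonnegative integer, and an
orthogonal pair exists exactly when some $P\cdot Q$ vanishes. Let
$Y=O(N^{4\theta})$ be a power of two that bounds $\#Z$ and the moduli
of all entries. Set $d\Def(D+1)^2+1$.

Let $k$ be a power of two of order $N^{1/(2\Gamma)}$, and let
$\eps\Def1/(8kY^2)$. Divide the vectors $P$ into groups of $k$,
repeating vectors if needed. For a group $P_1,\dots,P_k$, put
$P_0\Def P_1$ and preprocess the forecast
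\[
\mathsf a(t)\Def\frac{P_i-P_{i-1}}{2Y},\qquad
\frac{i-1}k\le t<\frac ik .
\]
Its integrals are computable in constant time. For every $Q$, query
the point
\[
s=0,\qquad y_1=\frac{P_0\cdot Q-1/2}{2kY^2},\qquad y'=Q/Y,
\]
whose state lies in $\CC_1$ for large $N$. The margin at time $i/k$ is
$4\eps(P_i\cdot Q-1/2)$, and it is affine between these times. If no
product vanishes, the margin stays at least $2\eps$, so $W=1$. If one
vanishes, the margin reaches $-2\eps$, so $W<1$.

These queries decide the instance. Apart from the $N^{1+o(1)}$ time of
the lemma, the total time is
\[
O\Bigl(\frac Nk\bigl(\eps^{-\Gamma}+NY\eps^{-1+\gamma}\bigr)\Bigr)
=O\bigl(N^{5/3}+N^2k^{-\gamma}Y^3\bigr)
=O\bigl(N^{2-\gamma/(4\Gamma)}\bigr).
\]
The exponent does not depend on $c$, which contradicts OVH.
\end{proof}

\section{Conclusion}

For smooth Lipschitz models in uniformly observable form, dynamic TTC
can be enclosed at every state of a box in constant time, from memory
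$O(\eps^{-1-\eta})$ in any fixed dimension. This holds through grazing
and for measurable forecasts, and forecast revisions are local. The
exponent $1$ is optimal already for the OVM. Under OVH, smoothness
alone does not allow such a theorem. We have not characterized all
models that admit fast evaluation, and reducing the constants to a
practical size remains open. As in \cite{matin}, the certificates
concern the prediction and do not by themselves imply closed-loop
safety.

\section*{Appendix A: Proof of Theorem~\ref{thm:analytic}}

Use binary blocks, with $n=2^J$ and $J$ now growing. Implied constants
do not depend on $J$. Let $\mathcal X$ be the bounded family of
solutions $x(\cdot)$ through $[0,1]\times\CC_R$, and write
$m_S[x]\Def\min_{t\in S}x_1(t)$. For a block $I=[a,b]$ of length
$\delta$, let $\mathcal S(I)$ consist of the siblings of $I$ and of
its ancestors. It has at most $J$ members. Set $q'\Def2^{d+1}+2H$.

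\emph{Step 1: rigidity.} Suppose that $x,x'\in\mathcal X$ satisfy
$\abs{m_S[x]},\abs{m_S[x']}\le\lambda$ on the same $q'$ blocks of
$\mathcal S(I)$. We claim that
\begin{equation}\label{eq:lacunary}
\norm{x(a)-x'(a)}_\delta=O(\lambda).
\end{equation}
The blocks of $\mathcal S(I)$ have distinct dyadic lengths
$\abs S\ge\delta$, and every point of $S$ is within $2\abs S$ of $a$.
On each side of $I$, their lengths increase away from $I$. Discard the
at most $2H$ blocks with $2\abs S>1/H$. Among the remaining ones, we
can take $S_1,\dots,S_{2^d}$ on one side of $I$, in this order.

As in Proposition~\ref{prop:rigid}, there are $t_j\in S_j$ with
$\abs{x_1(t_j)-x_1'(t_j)}\le2\lambda$. We have $\abs{t_2-a}\ge\delta$
and
\[
\abs{t_{j+2}-t_j}\ge\abs{S_{j+1}}\ge2\abs{S_j}\ge\abs{t_j-a}.
\]
So the distances from $a$ of the $2^{d-1}$ points $t_2,t_4,\dots$ at
least double at each step.

Apply Lemma~\ref{lem:chain} with scaling parameter $1$ and $\tau_0=0$,
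and pair consecutive points repeatedly. At stage $i$ we have $2^{d-i}$
points where $\abs{v_i}\le\theta_i$, starting from
$\theta_1=4\lambda$. Their distances from $a$ still double. Let
$\tau_i$ be the least of these distances. All gaps are then at least
$\tau_i$, so we may take $\theta_{i+1}=6\theta_i/(\mu\tau_i)$.
Moreover, $\delta\le\tau_1\le\dots\le\tau_d$.

Let $N_i$ be the maximum of $\abs{v_i}$ between $a$ and the nearest
point of stage $i$. By \eqref{eq:chain}, $N_d\le\theta_d$ and
$N_i\le\theta_i+3M\tau_iN_{i+1}$. Hence
$N_i=O(\theta_i)=O(\lambda\delta^{1-i})$. Since $v(0)=x(a)-x'(a)$,
this proves \eqref{eq:lacunary}.

\emph{Step 2: the table.} By Cauchy's estimates and Gronwall's
inequality, the flow maps are holomorphic and uniformly bounded on a
fixed complex neighborhood of any given cube. Taylor polynomials of
degree $O(J)$ on $O(1)$ subcubes therefore approximate them within
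$1/n$. Store these polynomials for $\phi_{0,t}$ and $\phi_{t,0}$ at
all grid times $t$. A query can then compute its solution $x$ at any
grid time in $J^{O(1)}$ operations, with error at most
$\sigma=O(1/n)$. Take $\sigma$ to be a power of two that also bounds
the change of $x_1$ within time $1/n$. Set
\[
\sigma_\ell\Def\bigl(2+4K(J+1-\ell)\bigr)\sigma
\quad(0\le\ell\le J+1),\qquad\Theta\Def\sigma_0/\sigma .
\]
For large $J$, the number $\Theta=O(J)$ exceeds $8K$ and all margins
in $\mathcal X$.

For each block $I$ of level $\ell$ and each
$\rho\in\{\sigma,2\sigma,4\sigma,\dots,1\}$, store a sorted list of
the points $w\in\mathcal G(\delta,\rho)$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $m_I(w)\ge2K\rho-\sigma_\ell$, and
\item $\norm{w-x'(a)}_\delta\le2\rho$ for some $x'\in\mathcal X$ with
$\abs{m_S[x']}\le\Theta\rho$ on $q'$ blocks of $\mathcal S(I)$.
\end{enumerate}
By \eqref{eq:lacunary}, each list has $O(J^{q'}\Theta^d)$ entries. The
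table therefore has $nJ^{O(1)}$ words.

\emph{Step 3: the search.} Let $\bar s\Def\ceil{ns}/n$. Traverse the
blocks that end after $\bar s$, depth first and in time order. At a
block $I$, round the computed value of $x(a)$ to each grid
$\mathcal G(\delta,\rho)$. Each rounding $w$ satisfies
$\norm{w-x(a)}_\delta\le2\rho$. If one of them is listed, skip $I$. In
that case (a) and \eqref{eq:lip} give $m_I[x]\ge-\sigma_\ell$.

Otherwise \emph{enter} $I$. If $\ell<J$, visit its children. If
$\ell=J$, stop and return $a$ when the computed value of $x_1(a)$ is
nonpositive. An entered block of level $J$ where we do not stop has
$m_I[x]\ge-2\sigma=-\sigma_{J+1}$.

Thus the margin is at least $-\sigma_0$ from $\bar s$ until the search
stops, and it is at most $\sigma$ at a returned time. As in Step~6 of
Theorem~\ref{thm:main}, this yields an $\eps$-TTC for a suitable
$n=O(\eps^{-1}\log(1/\eps))$.

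\emph{Step 4: query time.} Call an entered block \emph{exhausted} if
it lies in $[\bar s,1]$ and the search leaves it without stopping. At
most $2(J+1)$ entered blocks are not exhausted, so the exhausted
blocks form $O(J)$ subtrees. By induction from level $J$, an exhausted
block of level $\ell$ has $m_I[x]\ge-\sigma_{\ell+1}$.

Within one of these subtrees, call a single block a $0$-fork. A
$(k+1)$-fork is the union of two $k$-forks that lie in different
children of one block. We show that there is no $q'$-fork. If there
were one, let $I$ be its member with the largest minimum
$m_*\Def m_I[x]$, and let $\ell$ be its level. Then $q'$ blocks of
$\mathcal S(I)$ are exhausted and contain other members of the fork.
Their minima therefore lie in $[-\sigma_0,m_*]$.

Take the least admissible $\rho$ with $\Theta\rho\ge m_*$. The
corresponding rounding $w$ satisfies (b) with $x'=x$, and
$m_I(w)\ge m_*-2K\rho$. If $\rho>\sigma$, then
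$m_*>\Theta\rho/2\ge4K\rho$. If $\rho=\sigma$, then
$m_*\ge-\sigma_{\ell+1}=4K\rho-\sigma_\ell$. In both cases (a) holds,
so $I$ would have been skipped, a contradiction.

For $k\ge1$, a binary tree of height $j$ without a $k$-fork has at
most $(j+1)^k$ nodes. This follows by induction, because one of the
two branches at the root has no $(k-1)$-fork, and a branch without a
$0$-fork is empty. The search therefore visits $O(J^{q'+1})$ blocks,
each at cost $J^{O(1)}$.\qed

\section*{Appendix B: Proof of Lemma~\ref{lem:reduce}}

By \cite[Lemma~3.1]{sxy}, there are absolute constants $K_0,L_0,w_0$
with the following property. For $k\ge1$ and $L\ge L_0$, let
$E\Def\ceil{L^{K_0k\sqrt L}}$. There are maps
$f,f':\{0,1\}^k\to\{0,\dots,E-1\}^{w_0}$ and a set $Z_0$ such that,
for all $u_1,v_1,\dots,u_L,v_L\in\{0,1\}^k$, the sum
$\sum_if(u_i)\cdot f'(v_i)$ is at most $E$, and it lies in $Z_0$ if
and only if $\sum_iu_i\cdot v_i=0$. We may assume $K_0\ge1$ and
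$L_0\ge4$.

We make this effective by one Chinese remainder step, as in
\cite{chen}. Fix $L$. Pad the given vectors with zeros and cut them
into $L$ parts of $b\Def\ceil{c\log_2N/L}$ bits. Put
$k\Def\lfloor\frac12\log_2b\rfloor$. Exhaustive search finds
$f,f',Z_0$ in time $2^{O(k2^k)}=N^{o(1)}$.

Cut each part into $h\Def\ceil{b/k}$ pieces of $k$ bits, padding
again. Since $b^2/16\le E\le b^{O(1)}$, for large $N$ a sieve finds
distinct primes $p_1,\dots,p_h\in(E,2E]$. Encode each part of $u$ by
the vector in $\{0,\dots,p_1\cdots p_h-1\}^{w_0}$ that is congruent
modulo $p_j$ to $f$ of its $j$th piece, for every $j$. Encode $v$ in
the same way with $f'$. Concatenation gives $\hat u,\hat v$ of
dimension $D\Def w_0L$.

Since $p_j>E$, the residue of $\hat u\cdot\hat v$ modulo $p_j$ equals
the sum above for the $j$th pieces. Hence $u\cdot v=0$ exactly when
all $h$ residues lie in $Z_0$. The entries are at most
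$(2E)^h=N^{O(c\log L/\sqrt L)}$, with an absolute implied constant.
This is at most $N^\theta$ once $L$ is large. Testing the residues of
every integer up to $DN^{2\theta}$ produces $Z$, and the total time is
$N^{1+o(1)}$.\qed

\begin{thebibliography}{99}\small

\bibitem{matin} H. Nick Zinat Matin, ``A derivative-free Bellman
equation for dynamic time-to-collision: Two-sided certificates and
explicit ReLU approximation,'' arXiv:2611.16663, 2026.

\bibitem{myd} H. Nick Zinat Matin, Y. Yeo, and M. L. Delle Monache,
``Regularity of the time-to-collision map and convergence of learned
Hamilton--Jacobi solutions,'' preprint, 2026.

\bibitem{sorensen} B. Barthel Sorensen, M. Black, E. Noorani, and
T. P. Sapsis, ``A time-to-collision barrier function approach to
collision avoidance for stochastic systems,'' arXiv:2609.17347, 2026.

\bibitem{gb} J.-P. Gauthier and G. Bornard, ``Observability for any
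$u(t)$ of a class of nonlinear systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~26, pp.~922--926, 1981.

\bibitem{gk} J.-P. Gauthier and I. Kupka, ``Observability and
observers for nonlinear systems,'' \emph{SIAM J. Control Optim.},
vol.~32, pp.~975--994, 1994.

\bibitem{gho} J.-P. Gauthier, H. Hammouri, and S. Othman, ``A simple
observer for nonlinear systems: Applications to bioreactors,''
\emph{IEEE Trans. Autom. Control}, vol.~37, pp.~875--880, 1992.

\bibitem{polya} G. P\'olya, ``On the mean-value theorem corresponding
to a given linear homogeneous differential equation,'' \emph{Trans.
Amer. Math. Soc.}, vol.~24, pp.~312--324, 1922.

\bibitem{yc} L. Ying and E. J. Cand\`es, ``The phase flow method,''
\emph{J. Comput. Phys.}, vol.~220, pp.~184--215, 2006.

\bibitem{lp} F. Laakmann and P. Petersen, ``Efficient approximation of
solutions of parametric linear transport equations by ReLU DNNs,''
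\emph{Adv. Comput. Math.}, vol.~47, art.~11, 2021.

\bibitem{cg} B. Chazelle and L. J. Guibas, ``Visibility and
intersection problems in plane geometry,'' \emph{Discrete Comput.
Geom.}, vol.~4, pp.~551--581, 1989.

\bibitem{ss} M. Sharir and H. Shaul, ``Semi-algebraic range reporting
and emptiness searching with applications,'' arXiv:0908.4061, 2009.

\bibitem{afm1} S. Arya, G. D. da Fonseca, and D. M. Mount,
``Approximate polytope membership queries,'' \emph{SIAM J. Comput.},
vol.~47, pp.~1--51, 2018.

\bibitem{afm2} S. Arya, G. D. da Fonseca, and D. M. Mount, ``Optimal
approximate polytope membership,'' in \emph{Proc. ACM--SIAM Symp.
Discrete Algorithms}, 2017.

\bibitem{sxy} B. Saha, Y. Xu, and C. Ye, ``Furthest pair requires
quadratic time in superconstant dimension under SETH,''
arXiv:2606.25887, 2026.

\bibitem{williams} R. Williams, ``On the difference between closest,
furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic
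complexity,'' in \emph{Proc. ACM--SIAM Symp. Discrete Algorithms},
2018.

\bibitem{chen} L. Chen, ``On the hardness of approximate and exact
(bichromatic) maximum inner product,'' \emph{Theory Comput.}, vol.~16,
2020; arXiv:1802.02325.

\bibitem{yarotsky} D. Yarotsky, ``Error bounds for approximations with
deep ReLU networks,'' \emph{Neural Networks}, vol.~94, pp.~103--114,
2017.

\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian,
``Nearly-tight VC-dimension and pseudodimension bounds for piecewise
linear neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~20,
no.~63, pp.~1--17, 2019.

\end{thebibliography}
\end{document}
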